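# Minimax estimation of a common ROC curve when the measurement scale drifts

Claude

*Autonomous unpublished manuscript*

**Abstract** The distribution of a diagnostic marker may change with age or calendar time while its receiver operating characteristic (ROC) curve stays the same. We determine how accurately this common curve can be estimated at an interior point from $n$ controls and $n$ cases whose covariates are uniform on $[0,1]^d$. The control distribution is assumed to be $\alpha$-Hölder in the covariate for the Kolmogorov distance, $0<\alpha\le1$, and the curve to be $\beta$-Hölder near the point, $\beta\ge1$. With $D=d/\alpha$, the minimax root mean squared error is $n^{-\gamma}$, where
$$\gamma=\min\Big\{\frac12,\ \frac{\beta}{D+\min(2\beta-1,\,2)},\ \frac4{D+4}\Big\},$$
up to a power of $\log n$ (up to a factor $\exp(C\sqrt{\log n})$ if $D=1$). For $\beta<3/2$ this rate is polynomially faster than that of any kernel estimator whose placement values, bounded kernel and bandwidth are computed from the controls. For a Lipschitz curve and Lipschitz drift in one covariate, the exponent is $1/2$, against at most $1/3$. The rate is attained by transformation-invariant estimators. The one for rough curves uses the cases, as well as the controls, to calibrate the scale.

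**Keywords** ROC curve · Covariate adjustment · Placement values · Minimax rates · Transformation invariance

**Mathematics Subject Classification** 62G05 · 62G20 · 62C20

## 1 Introduction

The accuracy of a continuous diagnostic marker is usually reported through its ROC curve. Let $X$ and $Y$ be the scores of a healthy individual (a control) and a diseased one (a case), with distribution functions $F$ and $G$. We orient the marker so that low scores indicate disease; a change of sign gives the opposite convention. The sensitivity at false positive rate $t$ is then
$$R(t)=G(F^{-1}(t)),\qquad 0<t<1.\tag{1}$$
The empirical version of (1) was analysed by Hsieh and Turnbull (1996), and smooth versions by Zou et al. (1997) and Lloyd (1998).

Pulit (2016) started from the fact that $R$ is the distribution function of the placement value $F(Y)$. He proposed estimators of the form
$$\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{t-\hat F(Y_i)}{h}\Big),\tag{2}$$
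where $\mathcal K$ is an integrated kernel and $\hat F$ may be any estimator of $F$. With the empirical $\hat F$, estimator (2) is invariant under increasing transformations of the scores. For it he recommended a distribution-free bandwidth of the same order as the error of $\hat F$. In the two-sample problem the empirical curve already has the parametric rate, so these choices cannot improve the rate.

They can matter much more when the scale of the marker depends on a covariate $w$. Suppose that the conditional distribution functions satisfy
$$G_w=R\circ F_w\qquad\text{for all }w.\tag{3}$$
Equivalently, there is a latent score whose law depends only on disease status, and we observe an unknown increasing function of it that changes with $w$. Pooling the raw scores distorts $R$, even if cases and controls are matched on the covariate (Janes and Pepe 2008). The established remedy is to estimate the distribution of the conditional placement values, with $F_w$ fitted to the controls (Pepe and Cai 2004; Janes and Pepe 2009). Location–scale models for ROC curves were studied by Yao et al. (2010) and González-Manteiga et al. (2011). For the related problem of estimating the law of regression errors, sufficient conditions for oracle rates are given by Akritas and Van Keilegom (2001), Efromovich (2005) and Müller et al. (2009). We know of no minimax theory for model (3).

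If the placement values have error $\epsilon$ and $R$ has smoothness $\beta$, one expects an unavoidable bias of about $\epsilon^\beta$. Several neighbouring problems behave in this way. The mixing distribution of $n$ binomial counts with $m$ trials each cannot be learned more accurately than about $(m\log n)^{-1/2}$ (Vinayak et al. 2019; see Lee et al. 2025 for smooth mixing densities). For the mean of $n$ random $\beta$-smooth quantile functions, each seen through $m$ observations, the minimax risk contains the term $(m\log 2n)^{-\beta/2}$ (Bourarach et al. 2026). The same power governs general smooth functionals in Gaussian models (Koltchinskii and Zhilova 2021).

We show that in model (3) this expectation is correct for $\beta\ge3/2$ and wrong for $\beta<3/2$. Take a covariate-dependent cutoff $c(w)$ and put $a(w)=F_w(c(w))$. Its overall false and true positive rates, $E\,a(W)$ and $E\,R(a(W))$, are easy to estimate. They give a point of the ROC curve as soon as $R$ is affine on an interval containing the range of $a$. Accurate calibration is therefore needed only where $R$ bends. But where $R$ bends, the likelihood ratio of cases to controls has a feature that can be followed as $w$ varies. We prove that this mechanism works for every curve in the class, however many scales its features occupy, and that the resulting exponent is optimal.

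Section 2 gives the minimax rate, the estimator for rough curves, and a lower bound for estimators of type (2). Section 3 treats smoother curves and the choice of bandwidth, and Sect. 4 compares the rates. The proofs are in Appendices 1 and 2.

## 2 Main results

We observe independent controls $(W_i,X_i)$ and cases $(V_i,Y_i)$, $i=1,\dots,n$. The covariates $W_i$ and $V_i$ have a common density $p$ on $[0,1]^d$, as in a frequency-matched study. Given the covariate value $w$, a control score has distribution function $F_w$ and a case score has distribution function $R\circ F_w$.

Fix $0<\alpha\le1$, $\beta\ge1$, $L\ge2$ and an interval $I=[t-r,t+r]\subset(0,1)$ with $r>0$. We use three classes.

- $\mathcal F$ consists of the families $(F_w)$ of continuous, strictly increasing distribution functions on $\mathbb R$ such that
$$\sup_y|F_w(y)-F_{w'}(y)|\le L\|w-w'\|_\infty^\alpha.\tag{4}$$
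- $\mathcal R$ consists of the continuous nondecreasing maps of $[0,1]$ onto itself that are $\beta$-Hölder on $I$. This means that, with $k_0=\lceil\beta\rceil-1$, the derivatives of orders $1,\dots,k_0$ are bounded by $L$ on $I$, and $|R^{(k_0)}(u)-R^{(k_0)}(u')|\le L|u-u'|^{\beta-k_0}$ there.
- $\mathcal P$ consists of the densities $p\ge1/L$ on $[0,1]^d$.

Every $R\in\mathcal R$ is $L$-Lipschitz on $I$. For $\beta=1$ the assumption is only that the likelihood ratio is bounded near the cutoff. No smoothness of $F_w(y)$ in $y$ is required, so the model is unchanged by increasing homeomorphisms of the score axis.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters and may change from line to line. Put $D=d/\alpha\ge1$ and
$$\gamma=\min\Big\{\frac12,\ \frac{\beta}{D+\min(2\beta-1,\,2)},\ \frac4{D+4}\Big\},\qquad
\Lambda_n=\begin{cases}(\log n)^C,&D>1,\\ \exp(C\sqrt{\log n}),&D=1.\end{cases}\tag{5}$$
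For an estimator $T$, write $\operatorname{RMSE}(T)=\{E(T-R(t))^2\}^{1/2}$.

**Theorem 1** *Let $p$ be uniform, and let $\mathcal M_n=\inf_T\sup_{\mathcal F\times\mathcal R}\operatorname{RMSE}(T)$, where the infimum is over all estimators. For all large $n$,*
$$(\log n)^{-C}n^{-\gamma}\le\mathcal M_n\le\Lambda_n\,n^{-\gamma}.$$
*The upper bound is attained by an estimator that depends on the scores only through their ranks.*

We now define the estimator for $\beta\le2$. A parameter $\theta=(p,F,R)$ in $\Theta=\mathcal P\times\mathcal F\times\mathcal R$ determines the laws $P^0$ of $(W,X)$ and $P^1$ of $(V,Y)$, and we identify $\theta$ with this pair. For two pairs of probability measures, put
$$\Delta(P,\tilde P)=\max_{g=0,1}\ \sup_{\mathsf B}\Big|\sqrt{P^g(\mathsf B)}-\sqrt{\tilde P^g(\mathsf B)}\Big|,\tag{6}$$
where $\mathsf B$ ranges over all products of $d+1$ intervals. Call the first $\lfloor n/2\rfloor$ controls and cases the training sample, and let $\mathbb P_n$ be its pair of empirical measures.

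First choose $\tilde\theta=(\tilde p,\tilde F,\tilde R)\in\Theta$ with
$$\Delta(\mathbb P_n,\tilde\theta)\le\inf_{\theta'\in\Theta}\Delta(\mathbb P_n,\theta')+1/n,\tag{7}$$
and keep only $\tilde F$. Next give each remaining observation $(w,y)$ the fitted placement value $\tilde F_w(y^+)$. Here $y^+$ is the smallest training control score that is at least $y$, or $+\infty$ if there is none.

Let $A_n$ and $H_n$ be the empirical distribution functions of these values among the remaining controls and cases. Put $\hat z=\inf\{z:A_n(z)\ge t\}$, and choose $\vartheta\in[0,1]$ so that $\vartheta A_n(\hat z)+(1-\vartheta)A_n(\hat z-)=t$. The *self-calibrated estimator* is
$$\hat R_n(t)=\vartheta H_n(\hat z)+(1-\vartheta)H_n(\hat z-).\tag{8}$$
It is the empirical ROC curve of the fitted placement values, with linear interpolation at ties.

**Remark 1** The choice in (7) can be made measurable and rank-based. The set $\Theta$ is separable for the uniform distance between joint distribution functions, and $\Delta$ is continuous for that distance. Replace the training scores by their pooled ranks, and take the first element of a fixed dense sequence that satisfies (7). Then return to the original scale by an increasing homeomorphism. Estimator (8) uses $\tilde F_w$ only at training scores, so it does not depend on the homeomorphism.

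**Theorem 2** *Let $1\le\beta\le2$. For all large $n$,*
$$\sup_{\theta\in\Theta}\operatorname{RMSE}(\hat R_n(t))\le\Lambda_n\,n^{-\gamma}.$$

Thus for $\beta\le2$ the common covariate density may be unknown and arbitrarily rough, provided it is bounded below.

The next result shows that it is essential to use the cases in the calibration. It covers the conditional versions of (2) in which the fitted distribution, the bounded kernel and the bandwidth are computed from the controls in any way. It also covers bias corrections that are linear in the cases and polynomially bounded.

**Theorem 3** *Let $p$ be uniform and fix $A>0$. Let*
$$T_n=\frac1n\sum_{i=1}^nK_n\big(V_i,Y_i;(W_j,X_j)_{j\le n}\big),\qquad|K_n|\le n^A,\tag{9}$$
*with $K_n$ measurable. For all large $n$,*
$$\sup_{\mathcal F\times\mathcal R}|E\,T_n-R(t)|\ge(\log n)^{-C}n^{-\beta/(D+2)}.$$

For $\beta<3/2$ we have $\beta/(D+2)<\gamma$, so every estimator (9) loses a power of $n$.

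**Remark 2** The threshold $3/2$ has a classical counterpart. A density with a cusp of order less than $1/2$ has infinite Fisher information for location, and can be located faster than a regular density (Ibragimov and Has'minskii 1981). For $\beta=1$, the exponent $1/(D+1)$ is the one for estimating a Hölder edge in an image (Korostelev and Tsybakov 1993). Theorem 2, however, does not assume that any cusp or edge is present.

## 3 Smooth curves and bandwidth selection

In this section $p$ is uniform. For $\beta\ge3/2$, calibration from the controls is enough. To profit from $\beta>2$, one must also correct for the second and third moments of the calibration error.

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $2^j$ congruent boxes obtained by halving the coordinates in cyclic order. Put
$$j_0=\Big\lfloor\frac{D}{D+2}\log_2n\Big\rfloor,\qquad h=n^{-1/(D+2)}\log n.\tag{10}$$
Like the bandwidth of Pulit (2016), $h$ is tied to the size of the error in the placement values. It does not depend on $F$, $R$, $\beta$ or $L$.

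For $i=0,1,2,3$, let $q_i(w)$ be the empirical $(t+ih)$-quantile of the training control scores in the box of $\mathcal D_{j_0}$ that contains $w$. Set $q_i(w)=+\infty$ if that box has no training control. Define
$$a_i(w)=F_w(q_i(w)),\qquad g_i=\int R(a_i(w))\,dw,\qquad\mu_{ij}=\int(a_i(w)-t)^j\,dw.$$

Estimate $g_i$ by the proportion $\hat g_i$ of remaining cases with $Y\le q_i(V)$. Given the training sample, $a_i$ is the regression function of $1\{X\le q_i(W)\}$ on $W$. Lemma 6 therefore gives explicit estimators of $\int a_i$, $\int a_i^2$ and $\int a_i^3$ from the remaining controls, and hence of $\mu_{ij}$ for $j=1,2,3$. Project these estimators of $\mu_{ij}$ onto the intervals $h^j[i^j-\frac1{40},\,i^j+\frac1{40}]$ and call the results $\hat\mu_{ij}$. Put $\hat\mu_{i0}=1$ and solve
$$\sum_{j=0}^3\hat\mu_{ij}\hat c_j=\hat g_i,\qquad i=0,1,2,3.\tag{11}$$
This system is always nonsingular. Let $\check R_n(t)$ be the projection of $\hat c_0$ onto $[0,1]$. It depends on the scores only through their ranks.

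**Theorem 4** *Let $p$ be uniform and $\beta\ge1$. For all large $n$,*
$$\sup_{\mathcal F\times\mathcal R}\operatorname{RMSE}(\check R_n(t))\le C\Big(n^{-1/2}+h^{\min(\beta,4)}+1\{D>4\}\,n^{-4/(D+4)}\log n\Big).$$

For $\beta\ge3/2$ this bound is at most $n^{-\gamma}(\log n)^C$. If $D\le4$ and $\beta>1+D/2$, it is $Cn^{-1/2}$ with no logarithmic factor.

## 4 Comparison of the rates

By (5), the minimax exponent equals $1/2$ if and only if
$$D\le4\quad\text{and}\quad D\le\max(1,\,2\beta-2).$$
Table 1 lists the exponents for Lipschitz drift.

**Table 1** The exponent $\gamma$ for $\alpha=1$ and uniform covariates. For $\beta<3/2$, the limit that Theorem 3 places on estimators (9) is given in parentheses.

| | $\beta=1$ | $\beta=5/4$ | $\beta=3/2$ | $\beta=2$ | $\beta\ge4$ |
|---|---|---|---|---|---|
| $d=1$ | 1/2 (1/3) | 1/2 (5/12) | 1/2 | 1/2 | 1/2 |
| $d=2$ | 1/3 (1/4) | 5/14 (5/16) | 3/8 | 1/2 | 1/2 |
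| $d=3$ | 1/4 (1/5) | 5/18 (1/4) | 3/10 | 2/5 | 1/2 |
| $d=6$ | 1/7 (1/8) | 1/6 (5/32) | 3/16 | 1/4 | 2/5 |

The first row says that an unknown Lipschitz drift in time costs no power of $n$, even if the ROC curve has corners. In the first entry, an estimator of type (9) needs at least $n^{3/2-o(1)}$ observations to match the worst-case accuracy that (8) reaches with $n$.

We do not determine the exact subpolynomial factors. Nor do we treat $\alpha>1$, or different covariate distributions in the two groups. The minimization in (7) is not convex, and we make no claim that it can be carried out quickly.

## Appendix 1: Proofs of the theorems

We use the notation
$$\eta_n=\sqrt{\frac{\log n}n},\qquad\epsilon_n=\eta_n^{2/(D+2)},\qquad b_n=\eta_n^{2/(D+2\beta-1)},\qquad\nu_n=\eta_n^{2/(D+1)}.$$
Note that $\nu_n\le\min(\epsilon_n,b_n)$.

In the lower bounds the scores lie in $(0,1)$; a fixed increasing homeomorphism moves them to $\mathbb R$. Let $\kappa$ be the continuous function that equals $1$ on $I$, vanishes at $0$ and $1$, and is linear on the two remaining intervals.

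For $\delta$ with $1/\delta\in\mathbb N$, let $(\varphi_l)$ be the multilinear hat functions at the vertices of the grid of mesh $\delta$ in $[0,1]^d$. They are nonnegative and sum to one. On each grid cube, only those attached to its $2^d$ vertices are nonzero.

*Proof (of Theorem 1)* The upper bound follows from Theorem 2 for $\beta\le2$ and from Theorem 4 for $\beta>2$.

For the lower bound we use Le Cam's method. Suppose that two priors fix values of $R(t)$ that are $2s$ apart, and that the corresponding laws of the data are at total variation distance at most $1/2$. Then $\mathcal M_n\ge s/2$. We treat the three terms of $\gamma$ in turn.

(i) Take $F_w(y)=y$ and the curves $u$ and $u+cn^{-1/2}\kappa(u)$. For small $c$, the $\chi^2$ divergence between the laws of the data is less than one. Hence $\mathcal M_n\ge cn^{-1/2}$.

(ii) The second term is given by Lemma 5 with $n'=n$.

(iii) Let $\xi_l$ be independent random signs, and put
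$$\zeta=\sum_l\xi_l\varphi_l\Big/\Big(\sum_l\varphi_l^2\Big)^{1/2}.$$
Then $E\zeta(w)=0$, $E\zeta(w)^2=1$, $|\zeta|\le C$, and $\zeta$ is $C/\delta$-Lipschitz. For small $\sigma$, choose $\delta\asymp\sigma^{1/\alpha}$ so that $\sigma\zeta$ is $\alpha$-Hölder with constant $L$. The curves
$$R_1(u)=u+u(1-u)/2,\qquad R_0=R_1-\sigma^2\kappa^2/2$$
belong to $\mathcal R$.

Under the first hypothesis, $F_w(y)=y$ and $R=R_0$. Under the second, $F_w(y)=y+\sigma\zeta(w)\kappa(y)$ and $R=R_1$, so that
$$G_w=R_0+\sigma\zeta(w)\kappa R_1'-\sigma^2(\zeta(w)^2-1)\kappa^2/2.$$
The likelihood ratio of one observation in group $g$ is therefore $1+f^g_\xi$, where $|f^g_\xi|\le C\sigma$ and $E_\xi f^g_\xi=0$ pointwise.

Let $\xi'$ be an independent copy of $\xi$, and let $P^g$ denote the laws under the first hypothesis. Then
$$1+\chi^2=E\prod_{g=0,1}\Big(1+\int f^g_\xi f^g_{\xi'}\,dP^g\Big)^n\le E\exp\Big(n\sum_QT_Q\Big),$$
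where $T_Q=\sum_g\int_{Q\times(0,1)}f^g_\xi f^g_{\xi'}\,dP^g$ for a grid cube $Q$. Each $T_Q$ has mean zero, is bounded by $C\sigma^2\delta^d$, and depends only on the signs at the vertices of $Q$.

The cubes split into $2^d$ families, within each of which the $T_Q$ are independent. Hölder's inequality and Hoeffding's lemma give
$$1+\chi^2\le\exp(Cn^2\sigma^4\delta^d)\le\exp(Cn^2\sigma^{D+4}).$$
Take $\sigma=cn^{-2/(D+4)}$ with $c$ small. Since $R_1(t)-R_0(t)=\sigma^2/2$, we obtain $\mathcal M_n\ge cn^{-4/(D+4)}$. This part adapts the lower bound for quadratic functionals of Bickel and Ritov (1988) and Birgé and Massart (1995). ∎

*Proof (of Theorem 2)* Let $\theta$ be the true parameter. By Lemma 1, $\Delta(\mathbb P_n,\theta)\le C\eta_n$ with probability at least $1-1/n$. The complementary event contributes at most $1/n$ to the mean squared error. We condition on a training sample for which the inequality holds. Then (7) gives $\Delta(\theta,\tilde\theta)\le C\eta_n$, so Lemma 3 applies to $\phi_w=F_w\circ\tilde F_w^{-1}$.

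We first control the effect of replacing $y$ by $y^+$. Let $J$ be an interval that contains no training control score, and let $Q\ni w$ be a cube of side $\nu_n^{1/\alpha}$ in $[0,1]^d$. Then $P^0(Q\times J)\le C\eta_n^2$. By (4) and $p\ge1/L$, the $F_w$-probability of $J$ is at most
$$C\eta_n^2\nu_n^{-D}+2L\nu_n\le C\nu_n.$$

For $0<z<1$, the condition $\tilde F_w(y^+)\le z$ is equivalent to $y\le c_z(w)$. Here $c_z(w)$ is the largest training control score not exceeding $\tilde F_w^{-1}(z)$, or $-\infty$ if there is none. Hence $a_z(w)=F_w(c_z(w))$ satisfies
$$|a_z(w)-\phi_w(z)|\le C\nu_n.\tag{12}$$
Since $\phi_w$ is continuous, the left limit $a_{z-}(w)$ satisfies the same bound.

The fitted placement values of the remaining controls and cases have distribution functions
$$A(z)=\int a_z\,p\,dw,\qquad H(z)=\int R(a_z)\,p\,dw.$$
By (12) and Lemma 3(a), $|A(z)-z|\le C\epsilon_n$ on $(0,1)$. On the event $\|A_n-A\|_\infty\le r/4$, whose complement has exponentially small probability, it follows that $|\hat z-t|\le r/2$.

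On that event, all values of $a_{\hat z}$ and $a_{\hat z-}$ lie in one subinterval of $I$ on which $R$ is within
$$\rho_n=\min(\Lambda_nb_n^\beta,\ C\epsilon_n^\beta)$$
of an affine function. The first bound comes from (12) and Lemma 3(b). The second comes from (12), Lemma 3(a) and the Hölder condition.

Put
$$u^*=\vartheta A(\hat z)+(1-\vartheta)A(\hat z-),\qquad g^*=\vartheta H(\hat z)+(1-\vartheta)H(\hat z-).$$
The point $(u^*,g^*)$ is an average of points of the graph of $R$ over this subinterval, so $|g^*-R(u^*)|\le2\rho_n$. Also $|u^*-t|\le\|A_n-A\|_\infty$. Therefore
$$|\hat R_n(t)-R(t)|\le2\rho_n+\|H_n-H\|_\infty+L\|A_n-A\|_\infty.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the last two terms have second moments $O(1/n)$. Finally $\rho_n+n^{-1/2}\le\Lambda_nn^{-\gamma}$, after increasing the constant in $\Lambda_n$. ∎

*Proof (of Theorem 3)* The expectation of $T_n$ depends only on the joint law of the $n$ controls and one case. Apply Lemma 5 with $n'=1$ and with $A+\beta+1$ in place of $A$. The two prior averages of $E\,T_n$ differ by at most $2n^{-\beta-1}$. The two values of $R(t)$ differ by $2n^{-\beta/(D+2)}(\log n)^{-7\beta-2}$. The claim follows from the triangle inequality. ∎

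*Proof (of Theorem 4)* As before, we may condition on a training sample with $\Delta(\mathbb P_n,\theta)\le C\eta_n$. Every box of $\mathcal D_{j_0}$ then contains training controls. By (13) below, their empirical distribution function is uniformly within $C\eta_n2^{j_0/2}$ of the true conditional one, which is continuous. Together with (4), this gives
$$\sup_w|a_i(w)-t-ih|\le C\big(\eta_n2^{j_0/2}+2^{-j_0/D}\big)=o(h).$$
So $\mu_{ij}/h^j\to i^j$ uniformly. For large $n$, the projections that define $\hat\mu_{ij}$ can therefore only reduce the error.

The inverse of the matrix $(i^j)_{0\le i,j\le3}$ has maximal absolute row sum $20/3$. The matrix $(\hat\mu_{ij}h^{-j})$ differs from $(i^j)$ by at most $3/40$ in the same norm. It is therefore invertible, and its inverse has norm at most $40/3$.

Put $c_j=R^{(j)}(t)/j!$ for $j\le\min(k_0,3)$, and $c_j=0$ otherwise. Taylor's formula gives
$$g_i=\sum_{j=0}^3\mu_{ij}c_j+O(h^{\min(\beta,4)}).$$
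Subtracting this from (11), we get
$$\sum_j(\hat\mu_{ij}h^{-j})\,h^j(\hat c_j-c_j)=\hat g_i-g_i+\sum_j(\mu_{ij}-\hat\mu_{ij})c_j+O(h^{\min(\beta,4)}).$$
Consequently
$$|\hat c_0-R(t)|\le C\Big(\max_i|\hat g_i-g_i|+\max_{i,j}|\hat\mu_{ij}-\mu_{ij}|+h^{\min(\beta,4)}\Big).$$

The first term has second moment $O(1/n)$. On each box of $\mathcal D_{j_0}$ the cutoff $q_i$ is constant, so $a_i$ is $\alpha$-Hölder there by (4). Lemma 6 then bounds the second term. ∎

## Appendix 2: Some useful lemmas

**Lemma 1** *Uniformly in $\theta$, with probability at least $1-1/n$ we have $\Delta(\mathbb P_n,\theta)\le C\eta_n$. Moreover, for any two pairs $P,\tilde P$, any covariate box $Q$ of positive probability under both, and any interval $J$ of scores,*
$$\Big|\sqrt{P^g(J\mid Q)}-\sqrt{\tilde P^g(J\mid Q)}\Big|\le\frac{2\Delta(P,\tilde P)}{\sqrt{P^g(Q\times\mathbb R)}}.\tag{13}$$

*Proof* We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). Let $P_m$ be the empirical measure of $m$ independent observations from $P$, and consider a class of sets with shatter coefficients $S(\cdot)$. Each of
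$$\sup\frac{P-P_m}{\sqrt P}\qquad\text{and}\qquad\sup\frac{P_m-P}{\sqrt{P_m}}$$
exceeds $x$ with probability at most $4S(2m)e^{-mx^2/4}$.

For boxes, $S(2m)\le(2m+1)^{2d+2}$. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$, the first claim follows. The second follows from
$$\big|\sqrt{x/y}-\sqrt{\tilde x/\tilde y}\big|\le\big(|\sqrt x-\sqrt{\tilde x}|+|\sqrt y-\sqrt{\tilde y}|\big)/\sqrt y,$$
which holds whenever $\tilde x\le\tilde y$. ∎

The next lemma is the simplest case of Whitney's inequality.

**Lemma 2** *Let $f$ be continuous on a compact interval $U$. Suppose that $|f(u+v)-2f(u)+f(u-v)|\le\omega$ whenever $u\pm v\in U$. Then $f$ is within $\omega$ of its chord on $U$. Consequently $|Ef(Z)-f(EZ)|\le2\omega$ for every random variable $Z$ with values in $U$.*

*Proof* Subtract the chord, and let $|f|$ attain its maximum $M$ at $u$. Take $v$ equal to the distance from $u$ to the nearer endpoint. Then $2M\le M+\omega$. ∎

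The following deterministic statement is the main step of the upper bound. Two parameters that fit the same data may disagree about the scale, but only where the ROC curve is nearly straight.

**Lemma 3** *Let $1\le\beta\le2$ and $c_0>0$. Suppose that $\theta,\tilde\theta\in\Theta$ satisfy $\Delta(\theta,\tilde\theta)\le c_0\eta_n$, and put $\phi_w=F_w\circ\tilde F_w^{-1}$. The following hold for large $n$, with constants that may depend on $c_0$.*

*(a) $|\phi_w(z)-z|\le C\epsilon_n$ for all $w$ and all $z\in(0,1)$.*

*(b) If $|z-t|\le r/2$, there is an interval $U\subset I$ that contains the $c_0b_n$-neighbourhood of $\{\phi_w(z):w\in[0,1]^d\}$, and on which $R$ is within $\Lambda_nb_n^\beta$ of an affine function.*

*Proof* Write $b=b_n$.

*Step 1: local averages.* For $0<s<1$, put $\delta=(s/L)^{1/\alpha}$ and $Q=(1-\delta)w+[0,\delta]^d$. This cube contains $w$, lies in $[0,1]^d$, and has probability at least $cs^D$.

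Let $F^s_w$ and $G^s_w$ be the distribution functions, under $\theta$, of a control score and a case score given that the covariate lies in $Q$. Define $\tilde F^s_w$ and $\tilde G^s_w$ in the same way under $\tilde\theta$, and put $\phi^s_w=F^s_w\circ(\tilde F^s_w)^{-1}$. Both $\phi_w(z)$ and $\phi^s_w(z)$ are continuous in $w$.

By (4),
$$\|F_{w'}-F^s_w\|_\infty\le s,\qquad\|\tilde F_{w'}-\tilde F^s_w\|_\infty\le s\qquad(w'\in Q).\tag{14}$$
By (13), for every interval $J$,
$$\Big|\sqrt{F^s_w(J)}-\sqrt{\tilde F^s_w(J)}\Big|+\Big|\sqrt{G^s_w(J)}-\sqrt{\tilde G^s_w(J)}\Big|\le C\eta_ns^{-D/2}.\tag{15}$$
Taking $s=\epsilon_n$ in (14) and (15) gives $\|F_w-\tilde F_w\|_\infty\le C\epsilon_n$. This proves (a).

*Step 2: the maps $\phi^s_w$ are locally close to translations.* For $b\le s\le\ell$, put
$$e(\ell,s)=\eta_n\,\ell^{1/2}s^{-D/2}.$$
Since $\eta_n^2s^{-D}\le b^{2\beta-1}\le b$, we have
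$$\eta_n^2s^{-D}\le e(\ell,s)\le\sqrt{\ell b}\le\ell.$$
Hence, if one of two masses compared in (15) is at most $L\ell$, they differ by at most $Ce(\ell,s)$. In particular, for all arguments in $(0,1)$,
$$|\phi^s_w(z+v)-\phi^s_w(z)-v|\le Ce(\ell,s)\qquad(|v|\le\ell).\tag{16}$$

By (14), the point $z_1=\tilde F^s_w(\tilde F_w^{-1}(z))$ is within $s$ of $z$, and $\phi^s_w(z_1)$ is within $s$ of $\phi_w(z)$. Thus (16) with $\ell=s$ gives $|\phi^s_w-\phi_w|\le Cs$. Use this at the scales $s$ and $b$, and use (16) at the scale $b$. For $s,\ell\ge b$ we obtain
$$|\phi^s_w(z+v)-\phi_w(z)-v|\le C\big(s+\sqrt{\ell b}\big)\qquad(|v|\le\ell).\tag{17}$$

Now fix $z$ with $|z-t|\le r/2$. The range of $w\mapsto\phi_w(z)$ is an interval $[u-B/2,\,u+B/2]$, and $B+|u-z|\le C\epsilon_n$ by (a). Let $q$ be a sufficiently large constant if $D>1$, and let $q=\exp\sqrt{\log n}$ if $D=1$. All arguments of $R$ and $\tilde R$ used below are within $O(\epsilon_n+qb)$ of $z$, so they lie in $I$.

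If $B<4qb$, then (b) follows from the Hölder condition on an interval of length $O(qb)$. We therefore assume that $B\ge4qb$. Put
$$f(x)=R(u+x),\qquad\tilde f(x)=\tilde R(z+x),$$
$$\omega(\ell,\varrho)=\max_{g\in\{f,\tilde f\}}\ \sup_{|x|\le\varrho,\ 0\le v\le\ell}|g(x+v)-2g(x)+g(x-v)|.$$

*Step 3: matched points have nearly equal increments.* Say that $(x,x')$ is *matched at scale $s$* if $\phi^s_w(z+x')=u+x$ for some $w$. Suppose that this holds, that $b\le s\le\ell\le B/4$, and that $|x|,|x'|\le\varrho+\ell$ with $\varrho=O(B)$. We claim that, for $0\le v\le\ell$,
$$|f(x+v)-f(x)-\tilde f(x'+v)+\tilde f(x')|\le Ce(\ell,s)+8\,\omega(s,\varrho+C_1\ell),\tag{18}$$
where $C$ and $C_1$ do not depend on $q$ or $\varrho$.

Choose scores $y\le y'$ at which $\tilde F^s_w$ equals $z+x'$ and $z+x'+v$. Then $F^s_w(y)=u+x$, and (16) gives
$$F^s_w(y')=u+x+v+O(e(\ell,s)).$$
Since $\tilde R$ is $L$-Lipschitz on $I$, the $\tilde G^s_w$-mass of $(y,y']$ is at most $L\ell$. By Step 2,
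$$G^s_w(y')-G^s_w(y)=\tilde G^s_w(y')-\tilde G^s_w(y)+O(e(\ell,s)).$$

The two groups have the same covariate density. Hence $F^s_w(y)$ and $G^s_w(y)$ are averages of $F_{w'}(y)$ and $R(F_{w'}(y))$ with the same weights. By (14) and Lemma 2,
$$|G^s_w(y)-R(F^s_w(y))|\le2\,\omega(s,\varrho+C_1\ell).$$
The same bound holds at $y'$, and at both scores under $\tilde\theta$. These four bounds and the Lipschitz property of $R$ give (18).

*Step 4: all nearby pairs are matched.* Let
$$b\le s\le B/q,\qquad|x'|\le(3+C_1)B,\qquad|x-x'|\le B/4.$$
If $q$ is large enough, (17) gives $|\phi^s_w(z+x')-\phi_w(z)-x'|\le B/4$ for all $w$.

At a point $w$ where $\phi_w(z)=u-B/2$, we thus have $\phi^s_w(z+x')\le u+x$. At a point where $\phi_w(z)=u+B/2$, we have $\phi^s_w(z+x')\ge u+x$. The covariate space is connected, so equality holds for some $w$. Hence $(x,x')$ is matched at scale $s$.

*Step 5: recursion over scales.* Let $\varrho\le(2+C_1)B$, $\ell\le B/4$ and $b\le s\le\ell/q$. For $|x|\le\varrho$ and $0\le v\le\ell$, Step 4 shows that the pairs $(x,x)$, $(x-v,x)$ and $(x,x-v)$ are matched.

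Comparing (18) for the first two pairs bounds the second difference of $f$ at $x$. Comparing it for the first and third pairs bounds that of $\tilde f$. Therefore
$$\omega(\ell,\varrho)\le Ce(\ell,s)+16\,\omega(s,\varrho+C_1\ell).\tag{19}$$

Start from $\ell_0=B/4$ and $\varrho_0=2B$. As long as $\ell_j\ge qb$, define
$$\ell_{j+1}=b\Big(\frac{\ell_j}{qb}\Big)^{1/D},\qquad\varrho_{j+1}=\varrho_j+C_1\ell_j.$$
Since $D\ge1$, we have $b\le\ell_{j+1}\le\ell_j/q$, and so $\varrho_j\le(2+C_1)B$. Since $\eta_n^2=b^{D+2\beta-1}$, we also have $e(\ell_j,\ell_{j+1})=q^{1/2}b^\beta$.

Let $m$ be the first index with $\ell_m<qb$. The Hölder condition gives $\omega(\ell_m,\varrho_m)\le C(qb)^\beta$. Iterating (19), we obtain
$$\omega(B/4,\,2B)\le C\,16^mq^2b^\beta.$$
If $D>1$, then $\log(\ell_j/b)\le D^{-j}\log n$, so $m=O(\log\log n)$. If $D=1$, then $m\le\log n/\log q=\sqrt{\log n}$. In both cases $\omega(B/4,2B)\le\Lambda_nb^\beta$.

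A second difference with step $4v$ is a sum of sixteen second differences with step $v$. By Lemma 2, $R$ is therefore within $16\,\omega(B/4,2B)$ of its chord on $U=[u-B,\,u+B]$. This interval contains the required neighbourhood, because $B/2\ge2qb\ge c_0b$. ∎

In the lower bound the scale must be random at every covariate value and also continuous. The prior we use for this purpose does not factor over disjoint cells. We control the resulting dependence with the induction of Dobrushin (1996) for polymer partition functions.

**Lemma 4** *Let $g_1,\dots,g_N$ be complex random variables, each a function of a subset of a family of independent variables. Suppose that each of these subsets meets at most $K$ of them, itself included. If $|g_i|\le(3K^22^K)^{-1}$ for all $i$, then $E\prod_i(1+g_i)\ne0$.*

*Proof* Join two indices when their subsets meet, and put $Z(S)=E\prod_{i\in S}(1+g_i)$. We show by induction on $|S|$ that $|Z(S)|\ge|Z(S\setminus\{i\})|/2>0$ for every $i\in S$.

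Expand the product, and group the terms that contain $g_i$ according to the connected component $\Gamma$ of $i$. By independence,
$$Z(S)=Z(S\setminus\{i\})+\sum_{\Gamma}E\Big(\prod_{j\in\Gamma}g_j\Big)Z(S\setminus\bar\Gamma).$$
Here the sum is over connected sets $\Gamma\subset S$ containing $i$, and $\bar\Gamma$ is $\Gamma$ together with its neighbours.

The induction hypothesis gives $|Z(S\setminus\bar\Gamma)|\le2^{K|\Gamma|}|Z(S\setminus\{i\})|$. There are at most $K^{2j}$ sets $\Gamma$ of size $j$, since each is covered by a walk of length at most $2j$ starting at $i$. The sum is therefore at most $|Z(S\setminus\{i\})|\sum_{j\ge1}3^{-j}=|Z(S\setminus\{i\})|/2$ in modulus. ∎

The next proof combines two further known ideas. The first is that low-order autocorrelations do not reveal the sign of a wave packet; examples of this kind appear in Yellott and Iverson (1992), and related moment matching in Bandeira et al. (2020). The second is that a polynomial with no zeros in a disc is nearly determined on a smaller disc by its first few coefficients (Barvinok 2016).

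**Lemma 5** *Let $p$ be uniform and fix $A>0$. Suppose that we observe $n$ controls and $n'$ cases, where either $n'=n$ and $\mu=\min(2\beta-1,2)$, or $n'=1$ and $\mu=2$. For large $n$ there are curves $R_\pm\in\mathcal R$ with*
$$R_+(t)-R_-(t)=2n^{-\beta/(D+\mu)}(\log n)^{-7\beta-2},$$
*and a prior on $\mathcal F$, such that the marginal laws of the data under $R_+$ and $R_-$ are at total variation distance at most $n^{-A}$.*

*Proof* *Step 1: construction.* Let $\psi(x)=\exp(1-1/(1-x^2))$ for $|x|<1$, and $\psi(x)=0$ otherwise. We use the standard bound $\|\psi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Put
$$\sigma=\frac{n^{-1/(D+\mu)}}{\log n},\qquad b=\frac{\sigma}{(\log n)^6},\qquad\Psi(u)=\frac{b^\beta}{(\log n)^2}\,\psi\Big(\frac{u-t}\sigma\Big)\cos\frac{u-t}b.$$
For $j\le k_0+1$ we have $\|\Psi^{(j)}\|_\infty\le Cb^{\beta-j}(\log n)^{-2}$. Hence the curves $R_\pm(u)=u\pm\Psi(u)$ belong to $\mathcal R$ for large $n$, and they have the stated separation.

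Let the $\xi_l$ be independent with density proportional to $\psi$, and set
$$\tau(w)=\sigma\sum_l\xi_l\varphi_l(w),\qquad F_w(y)=y+\tau(w)\kappa(y).$$
Choose the mesh $\delta\asymp\sigma^{1/\alpha}$ with $\delta^\alpha\ge2d\sigma$. Then (4) holds for every $\xi$.

Given $\xi$, the $i$th observation $(w_i,y_i)$ has Lebesgue density $1+f_i^\pm$, where
$$f_i^\pm=\begin{cases}\tau(w_i)\kappa'(y_i),&y_i\notin I,\\ \pm\Psi'(y_i+\tau(w_i)),&y_i\in I\text{ and }i\text{ is a case},\\ 0,&y_i\in I\text{ and }i\text{ is a control}.\end{cases}$$
Note that $|f_i^\pm|\le C(\log n)^{-2}$ and $\int f_i^\pm\,dy_i=0$. The two marginal densities of the data are $Z_\pm(1)$, where
$$Z_\pm(\lambda)=E_\xi\prod_i(1+\lambda f_i^\pm),\qquad\lambda\in\mathbb C.$$

*Step 2: the polynomials have no small zeros.* For a grid cube $Q$, a value of $\xi$ and a sign, put
$$S_1=\sum_{w_i\in Q}f_i^\pm,\qquad S_2=\sum_{w_i\in Q}(f_i^\pm)^2.$$
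In both cases of the lemma, the choice of $\sigma$ gives
$$\sum_i\int_{Q\times(0,1)}(f_i^\pm)^2\le C\sigma^D\big(n\sigma^2+n'\sigma^{2\beta-1}\big)\le C(\log n)^{-2}.$$
It follows that $S_1$ and $S_2$ have means and variances $O((\log n)^{-2})$, whichever parameter of the construction generates the data. For the mean of $S_1$, use $\int f_i^\pm\,dy_i=0$ and the Cauchy–Schwarz inequality.

By Bernstein's inequality, for any fixed $c_1>0$,
$$P(|S_1|+S_2>c_1)\le4\exp(-c\log^2n).$$
The two sums depend on only $2^d$ coordinates of $\xi$, and are $n^2$-Lipschitz in them. The number of cubes is polynomial in $n$. A union bound over nets of polynomial size gives an event $\mathcal E$, of probability at least $1-\exp(-c\log^2n)$, on which $|S_1|+S_2\le2c_1$ for all $Q$, all $\xi$ and both signs.

Fix data in $\mathcal E$, and let $|\lambda|\le e$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, the variables
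$$g_Q=\prod_{w_i\in Q}(1+\lambda f_i^\pm)-1$$
are $O(c_1)$. Each depends only on the $\xi_l$ at the vertices of $Q$. For small $c_1$, Lemma 4 with $K=3^d$ shows that $Z_\pm(\lambda)\ne0$.

The polynomials $Z_\pm$ have degree at most $2n$ and equal $1$ at the origin. Factoring them over their roots gives, for $|\lambda|\le1$,
$$\log Z_\pm(\lambda)=\sum_{j\ge1}s_j^\pm\lambda^j,\qquad|s_j^\pm|\le2ne^{-j}.\tag{20}$$

*Step 3: the low-order coefficients nearly agree.* Put $k=\lceil(A+2)\log n\rceil$ and
$$\varepsilon=\max_{|S|\le k}\Big|E_\xi\prod_{i\in S}f_i^+-E_\xi\prod_{i\in S}f_i^-\Big|.$$
The difference vanishes unless $S$ contains an odd number of cases with $y_i\in I$. Consider such a set $S$.

Write the cosine in $\Psi$ as a sum of two exponentials. Then $E_\xi\prod_{i\in S}f_i^+$ is a sum of at most $2^k$ integrals $\int e^{\mathrm i\Phi}\,\Xi\,d\xi$. The integration is over the at most $2^dk$ coordinates attached to the cubes that contain the $w_i$, $i\in S$. The phase is
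$$\Phi=\sum\pm\big(y_i-t+\tau(w_i)\big)/b,$$
with an odd number of summands. The amplitude $\Xi$ is a product of at most $k'=(2^d+1)k$ factors. Each factor is a prior density, a linear term $\tau(w_i)\kappa'(y_i)$, or a combination of $\psi$ and $\psi'$ with bounded coefficients evaluated at $(y_i-t+\tau(w_i))/\sigma$.

Let $\partial$ be the sum of the partial derivatives in these coordinates. Since $\sum_l\varphi_l=1$, we have $\partial\tau(w_i)=\sigma$ for $i\in S$. So $\partial\Phi$ is a constant odd multiple of $\sigma/b=(\log n)^6$.

Applying $\partial^j$ to any one factor of $\Xi$ gives a function bounded by $C^{j+1}(j!)^2$. By the Leibniz rule,
$$|\partial^N\Xi|\le C^{N+k'}(k')^N(N!)^2.$$
The amplitude is smooth and compactly supported, so we may integrate by parts $N=\lceil\log^2n\rceil$ times. This yields
$$\varepsilon\le C^{k'}\Big(\frac{Ck'N^2}{(\log n)^6}\Big)^N\le\exp(-c\log^2n\,\log\log n).\tag{21}$$

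*Step 4: conclusion.* Truncate $Z_\pm$ after degree $k$. This does not change $s_1^\pm,\dots,s_k^\pm$. On the disc $|\lambda|\le1/(8n)$, each truncated polynomial is within $e^{1/4}-1<0.3$ of $1$, and the two differ by at most $0.3\,\varepsilon$. Their logarithms therefore differ by at most $\varepsilon$ there.

Cauchy's estimate gives $|s_j^+-s_j^-|\le\varepsilon(8n)^j$ for $j\le k$. By (20) and (21), on $\mathcal E$,
$$|\log Z_+(1)-\log Z_-(1)|\le k\varepsilon(8n)^k+4ne^{-k}=O(n^{-A-1}).$$
The complement of $\mathcal E$ has probability $o(n^{-A})$ under both marginal laws, and the lemma follows. ∎

The last lemma is a regression version of the Haar construction of Kerkyacharian and Picard (1996); see also Tchetgen et al. (2008).

**Lemma 6** *Suppose that we observe at least $n/2$ independent copies of $(W,B)$, where $W$ is uniform on $[0,1]^d$, $B\in\{0,1\}$ and $a(w)=E(B\mid W=w)$. Let $j_1=\lceil\log_2n\rceil$, and assume that $a$ is $\alpha$-Hölder with constant $L$ on each box of $\mathcal D_{j_1}$. Then $\int a$, $\int a^2$ and $\int a^3$ can be estimated with root mean squared error at most*
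$$C\big(n^{-1/2}+1\{D>4\}\,n^{-4/(D+4)}\log n\big).$$

*Proof* For $\int a$, use the sample mean. For the other two integrals, put
$$J=\max\Big(j_1,\Big\lceil\frac{2D}{D+4}\log_2n\Big\rceil\Big)\le2j_1.$$
Let $\bar a_j$ be the conditional expectation of $a$ given $\mathcal D_j$. For $j\ge j_1$ we have $\|a-\bar a_j\|_\infty\le C2^{-j/D}$. Since $\int\bar a_J^{\,k-1}(a-\bar a_J)=0$, it follows that
$$\int a^k=\int\bar a_J^{\,k}+O(2^{-2J/D}),\qquad k=2,3.$$

For $Q\in\mathcal D_j$, let $e_Q$ be the normalized Haar function that takes opposite values on the two halves of $Q$, and put $t_Q=\int a\,e_Q$. Then
$$\int\bar a_J^{\,3}=\int\bar a_{j_1}^{\,3}+3\sum_{j=j_1}^{J-1}\sum_{Q\in\mathcal D_j}\bar a_j(Q)\,t_Q^2,\qquad\sum_{Q\in\mathcal D_j}t_Q^2\le C2^{-2j/D}.$$
In the double sum, replace $\bar a_j$ by $\bar a_{j^*}$, where $j^*=\min(j,\,J+j_1-j)\ge j_1$. This changes the sum by at most
$$C\sum_{j>(J+j_1)/2}2^{-(J+j_1+j)/D}\le C2^{-3(J+j_1)/(2D)}\le C2^{-2J/D}.$$

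Let $\Pi_j(w,w')$ equal $2^j$ if $w$ and $w'$ lie in the same box of $\mathcal D_j$, and $0$ otherwise. Split the sample into three nearly equal parts. Estimate $\int\bar a_J^{\,2}$ by averaging $B_1B_2\Pi_J(W_1,W_2)$ over all pairs with one member in each of the first two parts.

Estimate the cubic terms by averaging, over all triples with one member in each part, the product of $B_1B_2B_3$ with the kernels
$$\Pi_{j_1}(W_1,W_2)\,\Pi_{j_1}(W_1,W_3)\qquad\text{and}\qquad3\,\Pi_{j^*}(W_1,W_3)\sum_{Q\in\mathcal D_j}e_Q(W_1)e_Q(W_2).$$
These averages are unbiased for the corresponding terms.

Each cubic kernel is bounded in modulus by $3\Pi_j(W_1,W_2)\Pi_{j^*}(W_1,W_3)$, with $j=j^*=j_1$ for the first one. Conditioning this bound on one, two or three observations gives second moments at most $C$, $C2^J$ and $C2^{J+j_1}$, respectively. By the Hoeffding decomposition, each average has variance at most $C(n^{-1}+2^Jn^{-2})$. The same holds for the quadratic average.

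There are $J-j_1+1$ cubic terms, so the root mean squared error is at most
$$C2^{-2J/D}+C(J-j_1+1)\big(n^{-1/2}+2^{J/2}n^{-1}\big).$$
If $D\le4$, then $J=j_1$. Otherwise $2^J\asymp n^{2D/(D+4)}$. In both cases the stated bound follows. ∎
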